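# Stable and non-stable limit laws for self-normalised maxima and sums

Claude

*Autonomous unpublished manuscript*

## Summary

The estimator of Capéraà, Fougères & Genest sees a pair of maxima only through their ratio. This paper asks which limit laws such ratios can have when no domain of attraction is assumed. It treats pointwise maxima of non-negative continuous random fields and sums of random vectors in a pointed cone, each divided by its own norm. For stationary, strongly mixing data with a finite moment of some positive order, every limit is shown to be the direction of a max-stable field or of a stable vector. For independent, identically distributed data whose norm does not have a slowly varying tail, the possible limits are exactly the directions of pseudo-isotropic laws. This class is strictly larger than the stable one, both for sums in the plane and for maxima on an interval, and no moment condition of smaller order than every power excludes the new limits. A variant of the construction gives a planar, non-convex counterexample to Misiewicz's conjecture on multidimensional versions of random variables. Finally, the trace-normalised second moment matrix of a random sample can have a limit that is neither constant nor almost surely of rank one only within a stable domain of attraction.

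*Some key words*: Dependence function; Domain of attraction; Max-stable process; Pseudo-isotropic distribution; Self-normalisation; Stable distribution.

## 1. Introduction

Extreme value models are justified by limit theorems. If deterministically normalised maxima have a non-degenerate limit, it must be max-stable; for sums, it must be stable. These conclusions survive strong mixing (Loynes, 1965; Ibragimov & Linnik, 1971, Ch. 18), and the theory for maxima extends to continuous fields (de Haan & Lin, 2001).

Some procedures need no normalising constants. Capéraà, Fougères & Genest (1997) showed that the dependence function of a bivariate extreme value copula can be recovered from the law of a single ratio, and their estimator uses nothing else. Multivariate versions were developed by Zhang, Wells & Peng (2008) and Gudendorf & Segers (2011). Weighted means and trace-normalised covariance matrices likewise depend on a sum only through its direction. The natural hypothesis for such procedures is that the direction converges in law. Does this hypothesis alone justify the max-stable or stable model?

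Converse results of this kind are known when the components are linked in a prescribed way. Breiman (1965) and Mason & Zinn (2005) considered weighted means whose marks are independent of the weights; Pavlenkov (2026) describes the subsequential limits in that problem. Chistyakov & Götze (2004) found the limit laws of Student's statistic, and Jaïbi & ten Raa (1998) compared maxima of independent samples. For time series, Matsui, Mikosch & Wintenberger (2023) derived limits of self-normalised sums under regular variation. Here the dependence between components is arbitrary, and regular variation is not assumed.

The answer has two parts. Under strong mixing, a finite moment of any positive order forces the limit to be a stable direction; this is Proposition 3·3. Without such a moment, there is a classical exception: if the tail is slowly varying, one observation dominates the others and any limit can occur (Darling, 1952). One might expect this to be the only exception. Proposition 4·1 shows that it is not, even for ratios of two sums of independent positive pairs, and that the moment condition cannot be weakened to any order smaller than all powers.

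The setting is described in § 2, and the possible limits are identified in § 3. Non-stable limits are presented in § 4, together with a consequence for symmetric laws. An application to sample covariance matrices is given in § 5. The longer proofs are in four appendices.

## 2. Motivation

Two cases are treated together, in the spirit of Davydov, Molchanov & Zuyev (2008).

*Maxima.* Here $K$ is the set of non-negative continuous functions on a compact metric space, with the uniform metric, and $\oplus$ is the pointwise maximum. Let $\mathcal A$ be the set of strictly positive continuous functions and $\mathbf 1$ the unit function. Put $\langle a,x\rangle=\sup(ax)$ and $\chi(s)=1(s\le1)$.

*Sums.* Here $K$ is a closed convex cone in $\mathbb R^d$ containing no line, and $\oplus$ is addition. Let $\langle a,x\rangle$ be the inner product, $\mathcal A$ the open set of vectors $a$ with $\langle a,x\rangle>0$ on $K\setminus\{0\}$, and $\mathbf 1$ a fixed element of $\mathcal A$. Put $\chi(s)=e^{-s}$.

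In both cases, write $\|x\|=\langle\mathbf 1,x\rangle$ and $\mathbb S=\{x\in K:\|x\|=1\}$, and call $x/\|x\|$ the direction of $x$. Random elements take values in $K\setminus\{0\}$. For each $a\in\mathcal A$, the function $\log\langle a,\theta\rangle$ is continuous on $\mathbb S$, and its modulus is bounded by a constant $c_a$.

The quantity $\chi(\langle a,x\rangle)$ is multiplicative with respect to $\oplus$ in each argument. Its integral with respect to a finite measure on $K$, viewed as a function of $a$, will be called the transform of that measure. The transform determines the measure. For sums it is a Laplace transform; for maxima, the sets $\{x\le1/a\}$ form a generating $\pi$-system that contains a sequence increasing to $K$.

With a probability law $\mu$ on $\mathbb S$, associate the homogeneous function

$$\ell_\mu(a)=\exp\int\log\langle a,\theta\rangle\,\mu(d\theta).$$

It is linked to the transform by Frullani's formula

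$$\log\frac{\langle a,x\rangle}{\|x\|}=\int_0^\infty\{\chi(t\|x\|)-\chi(t\langle a,x\rangle)\}\,\frac{dt}t, \tag{1}$$

in which the integrand has constant sign.

A random element $W$ is said to be *pseudo-isotropic* with *standard* $\ell$ if $\langle a,W\rangle$ has the law of $\ell(a)\|W\|$ for every $a\in\mathcal A$. Equivalently, its transform has the form $\psi\{\ell(a)\}$, where $\ell$ is positive, homogeneous of degree one and equal to 1 at $\mathbf 1$. This is the one-sided form of a notion of Eaton (1981). For finitely many maxima, the same structure appears in the choice models of Robertson & Strauss (1981) and in the Archimax copulas of Capéraà, Fougères & Genest (2000).

An element $Y$ is *$\alpha$-stable* if $Y_1\oplus\cdots\oplus Y_n$ has the law of $n^{1/\alpha}Y$ for all $n$, the $Y_i$ being independent copies. For maxima, these are the max-stable fields with Fréchet margins of index $\alpha$ and arbitrary non-negative scales.

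**Proposition 2·1.** (i) *The function $\ell_\mu$ determines $\mu$.*

(ii) *If $W$ is pseudo-isotropic with direction law $\mu$, its standard is $\ell_\mu$. Moreover, $W_1\oplus\cdots\oplus W_n$, formed from independent copies, and $\rho W$, for any independent $\rho>0$, are pseudo-isotropic with direction law $\mu$.*

(iii) *Let $\beta>0$, with $\beta<1$ for sums. If*

$$\ell_\mu(a)^\beta=\int\langle a,\theta\rangle^\beta\,\sigma(d\theta)\quad(a\in\mathcal A) \tag{2}$$

*for a probability law $\sigma$ on $\mathbb S$, then $\mu$ is the direction law of a $\beta$-stable element. Conversely, every stable element is pseudo-isotropic, and its direction law satisfies* (2) *for some $\beta\in(0,1)$ and some $\sigma$.*

*Proof.* Consider the image of $\chi(r)\{1-\chi(2r)\}r^{-1}dr\,\mu(d\theta)$ under $(r,\theta)\mapsto r\theta$. This finite, non-zero measure determines $\mu$. By (1), its transform is

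$$\log\ell_\mu\{a\oplus\mathbf 1\oplus(2\cdot\mathbf 1)\}-\log\ell_\mu(a\oplus\mathbf 1),$$

which proves (i).

For (ii), take expectations in (1), replace $\langle a,W\rangle$ by $\ell(a)\|W\|$ on the right, and apply Frullani's formula again. This gives $\ell_\mu=\ell$. The two operations preserve pseudo-isotropy and the standard, so (i) applies.

Under (2), let $\Gamma_i$ be the points of a unit Poisson process on $(0,\infty)$, with independent marks $\theta_i$ of law $\sigma$. The series $\bigoplus_i\Gamma_i^{-1/\beta}\theta_i$ converges in $K$ and has transform $\exp(-c\ell_\mu^\beta)$ for some $c>0$. It is therefore $\beta$-stable, and its direction law is $\mu$ by (i) and (ii).

Conversely, the transform $L$ of an $\alpha$-stable $Y$ satisfies $L(ta)=L(a)^{t^\alpha}$, so that $L=\exp(-c\ell^\alpha)$ with $\ell$ homogeneous. Hence $Y$ is pseudo-isotropic and $\mathrm{pr}(\|Y\|>r)=O(r^{-\alpha})$. For $\beta<\alpha$ one has $\ell(a)^\beta=E\langle a,Y\rangle^\beta/E\|Y\|^\beta$, which has the form (2). □

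The last step is classical for symmetric laws; see Koldobsky (2011).

To see the link with copulas, let $(U,V)$ follow an extreme value copula with dependence function $A$, and put $W=(-1/\log U,-1/\log V)$. The direction of $W$ is equivalent to $\log U/\log(UV)$, and its standard is proportional to $(a_1+a_2)A\{a_1/(a_1+a_2)\}$. The identity $\ell=\ell_\mu$ is then an integrated form of Proposition 2·1 of Capéraà et al. (1997). The next section establishes a converse to this identity.

## 3. The possible limit laws

Throughout this section, $(X_i)$ is a strictly stationary, strongly mixing sequence in $K\setminus\{0\}$. Put

$$S_n=X_1\oplus\cdots\oplus X_n,\qquad\Theta_n=S_n/\|S_n\|,$$

and assume that the law of $\Theta_n$ converges weakly on $\mathbb S$ to $\mu$. This assumption says nothing explicit about the size of $S_n$, but it constrains the joint behaviour of size and direction.

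**Proposition 3·1.** *Suppose that, along a subsequence and for constants $b_n>0$, the pair $(\|S_n\|/b_n,\Theta_n)$ converges in law to $(R,\Theta)$ in $[0,\infty]\times\mathbb S$. Then $R\langle a,\Theta\rangle$ has the law of $\ell_\mu(a)R$ for every $a\in\mathcal A$.*

In particular, if $\|S_n\|/b_n$ has a limit $R$ in $(0,\infty)$, then $S_n/b_n$ converges in law, because all its limit points have transform $E\chi\{\ell_\mu(a)R\}$. Separate convergence of size and direction thus implies joint convergence.

Proposition 3·1 is informative as soon as some mass remains in $(0,\infty)$. This can be arranged when

$$\limsup_{n\to\infty}\ \sup_{b>0}\ \mathrm{pr}(b\le\|S_n\|\le2b)>0. \tag{3}$$

**Proposition 3·2.** *Under* (3), *$\mu$ is the direction law of a pseudo-isotropic element. For independent $X_i$, condition* (3) *holds unless $\mathrm{pr}(\|X_1\|>r)$ is slowly varying at infinity. Conversely, the direction law of every pseudo-isotropic element is the limit for some independent, identically distributed sequence whose norm does not have a slowly varying tail.*

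Some exclusion is needed. Let $X_i=\rho_i\theta_i$ with all factors independent, the $\rho_i$ having a slowly varying tail. The largest $\rho_i$ dominates the sum of the others (Darling, 1952; Bingham, Goldie & Teugels, 1987, § 8.15). Hence $\mu$ is the law of $\theta_1$, which is arbitrary.

The following is the first main result.

**Proposition 3·3.** *Suppose that $E\|X_1\|^\alpha<\infty$ for some $\alpha>0$, with $\alpha\le1$ for sums. Then, for every $\beta\in(0,\alpha)$, the limit $\mu$ is the direction law of a $\beta$-stable element.*

The range of $\beta$ does not depend on the dimension or on the set of sites. As an example, let $(M_i,Y_i)$ be stationary and strongly mixing, with $0\le M_i\le1$, $Y_i>0$ and $EY_1^\alpha<\infty$ for some $\alpha>0$. Take $X_i=(M_iY_i,Y_i-M_iY_i)$. Any limit law of $\sum M_iY_i/\sum Y_i$ is then that of

$$\sum_i\Gamma_i^{-1/\beta}M_i'\Big/\sum_i\Gamma_i^{-1/\beta},$$

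where $0<\beta<1$ and the $M_i'$ are independent, identically distributed marks. These are the laws found by Breiman (1965) for marks independent of the weights. Dependence between marks and weights thus creates no new limits under a moment condition.

The hypotheses of Proposition 3·3 do not place $X_1$ in a domain of attraction. Let $Y$ be $\beta$-stable, and let an independent $\rho$ equal $e^{u_j}$ with probability $e^{-\beta u_j/2}$ for $j\ge1$, and 1 otherwise. If $u_j$ grows fast enough, $\|\rho Y\|$ has moments of order below $\beta/2$ and none above, and its tail is not regularly varying. Nevertheless, for independent copies of $\rho Y$, the law of $\Theta_n$ does not depend on $n$.

## 4. Limit laws that are not stable

The second main result shows that the class in Proposition 3·2 is larger than the stable class, and that the moment condition in Proposition 3·3 is of the right order.

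**Proposition 4·1.** *Let $g\ge0$ be non-decreasing, with $g(r)=O(r^\delta)$ as $r\to\infty$ for every $\delta>0$. Consider either sums in $[0,\infty)^2$, with $\mathbf 1=(1,1)$, or maxima of continuous functions on $[0,1]$. There exist independent, identically distributed $X_i$ such that*

(i) *$Eg(\|X_1\|)<\infty$, and the tail of $\|X_1\|$ is not slowly varying;*

(ii) *$\Theta_n$ has the same law $\mu$ for every $n$;*

(iii) *$\mu$ is not the direction law of a stable element of any index.*

In the planar example, the first coordinate of $\Theta_n$ is $(1+\cos\phi)/2$, where $\phi$ has a density of the form

$$\frac1\pi\Big\{1-\sum_{j\ge1}\varepsilon_j\cos(2^j\phi)\Big\}\quad(0<\phi<\pi). \tag{4}$$

The $\varepsilon_j$ are positive, have an arbitrarily small sum, and decay more slowly than any geometric sequence. The limit is thus a small, continuous but rough perturbation of the arcsine law.

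The idea behind the proof is as follows. Perturbing the direction law of a pseudo-isotropic vector at frequency $m$ requires a signed correction at radii of order $m$. A stable law has only a power of $1/m$ as mass there, which is too little to absorb the corrections required by (4). A tail heavier than every power can absorb them all.

The same mechanism applies to symmetric laws. A symmetric random vector $W$ is called a version with standard $N$ if $\langle a,W\rangle$ has the law of $N(a)W'$ for all vectors $a$ and some fixed non-degenerate variable $W'$. Misiewicz conjectured that every standard embeds in $L_p$ for some $p\in(0,2]$, meaning that

$$N(a)^p=\int|\langle a,\theta\rangle|^p\,\sigma(d\theta) \tag{5}$$

for a finite measure $\sigma$ on the Euclidean sphere. Koldobsky (2011) records this conjecture and proves, for arbitrary star bodies, the weaker conclusion of embedding in $L_0$.

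**Proposition 4·2.** *There is a version in $\mathbb R^2$ whose standard is continuous, positive away from the origin, and satisfies* (5) *for no $p>0$.*

This standard is not convex, since every norm on the plane embeds in $L_1$.

## 5. Application to sample covariance matrices

Proposition 3·1 can force regular variation when the summands lie on a curved part of the cone. Let $\xi_1,\xi_2,\ldots$ be independent, identically distributed, non-zero vectors in $\mathbb R^p$. Let $K$ be the cone of positive semidefinite matrices, with $\langle a,x\rangle=\mathrm{tr}(ax)$ and $\mathbf 1$ the identity. With $X_i=\xi_i\xi_i^{\mathrm T}$, the direction $\Theta_n$ is the uncentred sample covariance matrix divided by its trace. No moment condition is imposed.

**Proposition 5·1.** *Suppose that $\Theta_n$ converges in law to a matrix $\Theta$ that is neither constant nor almost surely of rank one. Then*

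$$\alpha=\frac{1-E\,\mathrm{tr}(\Theta^2)}{1-\mathrm{tr}\{(E\Theta)^2\}}$$

*lies in $(0,1)$, the tail of $|\xi_1|$ is regularly varying with index $-2\alpha$, and $S_n/b_n$ converges in law to an $\alpha$-stable matrix for suitable constants $b_n$.*

Thus the first two moments of the limiting shape identify the tail index of the data.

## 6. Discussion

For strongly mixing fields with a finite moment of some order, convergence of the ratios of block maxima is enough to justify a max-stable model for their limit. The function $\ell_\mu$, whose empirical counterpart is an estimator of the type proposed by Capéraà et al. (1997), is then proportional to a power of a valid exponent function. The power is not identified in general, since all sufficiently small indices give the same direction law. The corresponding ambiguity for Archimax copulas is examined by Dietrich & Trutschnig (2026).

Three questions are not settled here. The first is whether the pseudo-isotropic direction laws admit a usable intrinsic description; (4) suggests that fine smoothness properties would be involved. The second concerns summands that are not confined to a pointed cone, for which the monotonicity used in Appendix 1 is lost. The third is whether Proposition 4·2 has an analogue with a convex standard in higher dimensions.

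## Appendix 1

### *Proof of Proposition* 3·1

Write $\ell=\ell_\mu$, and let $L_n$ be the transform of $S_n$. For $P\in C^1[0,1]$ and fixed $a$, put

$$I_n(P)=\int_0^\infty[P\{L_n(t\mathbf 1)\}-P\{L_n(ta)\}]\,\frac{dt}t.$$

The first aim is to show that

$$I_n(P)\to\{P(1)-P(0)\}\log\ell(a). \tag{A1·1}$$

By (1), $|I_n(P)|\le c_a\sup|P'|$. Polynomials are dense in $C^1[0,1]$, so it suffices to take $P(y)=y^k$. In that case $I_n(P)$ is the expectation of $\log(\langle a,x\rangle/\|x\|)$ when $x$ is the $\oplus$-sum of $k$ independent copies of $S_n$. For independent data, (A1·1) follows at once.

For dependent data, fix $q\ge1$. Split the first $k(n+q)$ observations into $k$ blocks of length $n$, each followed by a gap of length $q$. Let $B_1,\ldots,B_k$ be the $\oplus$-sums over the blocks, and put $B=B_1\oplus\cdots\oplus B_k$.

The contribution of the gaps is bounded in probability. By ergodicity, $\langle a,B_1\rangle$ tends to infinity for sums, and to the essential supremum of $\langle a,X_1\rangle$ for maxima. In either case $\langle a,B\rangle/\langle a,S_{k(n+q)}\rangle\to1$ in probability. The same holds with $\mathbf 1$ in place of $a$, so bounded convergence gives

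$$E\log(\langle a,B\rangle/\|B\|)\to\log\ell(a). \tag{A1·2}$$

It remains to replace the blocks by independent ones. Put

$$f_i(t)=\chi(t\|B_i\|),\quad\tilde f_i(t)=\chi(t\langle a,B_i\rangle),\quad\Delta_i=f_i-\tilde f_i,\quad Y_i=\prod_{l<i}\tilde f_l\prod_{l>i}f_l.$$

By (1) and telescoping,

$$\log\frac{\langle a,B\rangle}{\|B\|}=\sum_{i=1}^k\int_0^\infty\Delta_iY_i\,\frac{dt}t,\qquad\int_0^\infty|\Delta_i|\,\frac{dt}t\le c_a.$$

Fix an integer $N$. Apart from finitely many points, $(0,\infty)$ is a union of at most $2N$ disjoint open intervals on which both monotone functions $L_n(t\mathbf 1)$ and $L_n(ta)$ vary by at most $1/N$. On such an interval $J$, let $Y^+\ge Y^-$ be the one-sided limits of $Y_i$ at the endpoints. Then

$$\left|\int_J\Delta_iY_i\,\frac{dt}t-Y^-\int_J\Delta_i\,\frac{dt}t\right|\le(Y^+-Y^-)\int_J|\Delta_i|\,\frac{dt}t.$$

Each of the three variables $Y^-\int_J\Delta_i\,dt/t$ and $Y^\pm\int_J|\Delta_i|\,dt/t$ is a product of bounded functions of the separate blocks. Let $\varrho(q)$ be the strong mixing coefficient. Real variables bounded by 1 and separated by a gap $q$ have covariance at most $4\varrho(q)$ in modulus (Ibragimov & Linnik, 1971, Theorem 17.2.1). Each of the three expectations therefore changes by at most $4kc_a\varrho(q)$ when the blocks are made independent.

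For independent blocks, $Y^+-Y^-$ is independent of $\Delta_i$ and has mean at most $k/N$. Summing over $J$ and $i$ yields

$$|E\log(\langle a,B\rangle/\|B\|)-I_n(P)|\le2k^2c_a/N+24k^2c_aN\varrho(q).$$

Let $n$, then $q$, then $N$ tend to infinity. Together with (A1·2), this proves (A1·1).

Now pass to the given subsequence. Put $L(a)=E\chi(R\langle a,\Theta\rangle)$, with $\chi(\infty)=0$. Then $L_n(ta/b_n)\to L(ta)$ for all but countably many $t$. The limit decreases from $p_1=\mathrm{pr}(R<\infty)$ to $p_0=\mathrm{pr}(R=0)$. If $p_0=p_1$, there is nothing to prove.

Otherwise, take $P'$ with compact support in $(p_0,p_1)$, and substitute $t/b_n$ for $t$ in $I_n(P)$. By monotonicity, the integrand vanishes outside a fixed compact subset of $(0,\infty)$ for all large $n$, so one may pass to the limit under the integral. With $t_a(y)=\sup\{t:L(ta)>y\}$, Fubini's theorem and (A1·1) give

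$$\int_{p_0}^{p_1}P'(y)\log\frac{t_{\mathbf 1}(y)}{t_a(y)}\,dy=\log\ell(a)\int_{p_0}^{p_1}P'(y)\,dy.$$

As $P'$ is arbitrary, $t_a=t_{\mathbf 1}/\ell(a)$ almost everywhere on $(p_0,p_1)$. Hence $L(ta)=L\{t\ell(a)\mathbf 1\}$ for almost all $t$, which identifies the two laws. □

## Appendix 2

### *Proof of Proposition* 3·2

The pairs $(\|S_n\|/b_n,\Theta_n)$ are tight in $[0,\infty]\times\mathbb S$ for any choice of $b_n$. Under (3), some limit point has $\mathrm{pr}(1\le R\le2)>0$. By Proposition 3·1, $R\Theta$ conditioned on $0<R<\infty$ is pseudo-isotropic with standard $\ell_\mu$. Its direction law is $\mu$ by Proposition 2·1.

Next let the $X_i$ be independent. Condition (3) is clear for maxima when $\|X_1\|$ is bounded. In all other cases,

$$h(t)=1-E\chi(t\|X_1\|)$$

is positive and tends to zero with $t$. If (3) fails, then $\sup_t\{L_n(t\mathbf 1/2)-L_n(t\mathbf 1)\}\to0$, because $\chi(s/2)-\chi(s)$ vanishes at zero and at infinity.

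Take $n=\lceil1/h(t)\rceil$ and let $t\to0$. Since $\{1-h(t)\}^n\to e^{-1}$, one also has $\{1-h(t/2)\}^n\to e^{-1}$, whence $h(t/2)/h(t)\to1$. Being monotone, $h$ is slowly varying. Finally, $\mathrm{pr}(\|X_1\|>r)$ equals $h(1/r)$ for maxima. For sums, it is asymptotic to $h(1/r)$ by Karamata's Tauberian theorem (Bingham et al., 1987, Corollary 8.1.7).

For the converse, let $W$ be pseudo-isotropic, put $V=\log\|W\|$, and choose $M$ with $\mathrm{pr}(|V|<M)\ge\frac12$. Suppose that $0=u_0<u_1<\cdots\to\infty$ and $\pi_j>0$ satisfy

$$\pi_1\le\tfrac12,\qquad\pi_{j+1}\le\tfrac12\pi_j,\qquad\mathrm{pr}(V>u_j-u_{j-1}-M)\le\pi_j. \tag{A2·1}$$

For instance, take $\pi_j=2^{-j}$ and let $u_j$ grow fast enough. Let an independent $V'$ equal $u_j$ with probability $\pi_j$, and zero otherwise. Then

$$\mathrm{pr}(V+V'>u_j-M)\le3\pi_j,\qquad\mathrm{pr}(|V+V'-u_j|<M)\ge\tfrac12\pi_j.$$

The tail of $\|e^{V'}W\|$ thus loses at least one sixth of its value between $e^{u_j-M}$ and $e^{u_j+M}$, so it is not slowly varying. By Proposition 2·1(ii), independent copies of $e^{V'}W$ give the required sequence. □

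### *Proof of Proposition* 3·3

Let $b_n$ be a median of $\|S_n\|$. Since $E\|S_n\|^\alpha\le nE\|X_1\|^\alpha$, one has $b_n=O(n^{1/\alpha})$. Fix $\beta<\beta'<\alpha$. The positive sequence $b_nn^{-1/\beta'}$ tends to zero, so infinitely many $n$ satisfy

$$b_m\le(m/n)^{1/\beta'}b_n\quad(m\ge n).$$

This selection is a form of the classical device of Pólya peaks. Along a subsequence of these $n$, let $(R,\Theta)$ be a limit as in Proposition 3·1. Then $\mathrm{pr}(R\ge1)\ge\frac12$.

Among the first $2kn$ observations, take $k$ blocks of length $n$ separated by gaps of length $n$. The norm of $S_{2kn}$ is at least that of each block sum, so

$$\tfrac12\le\mathrm{pr}(\|S_{2kn}\|\le b_{2kn})\le\mathrm{pr}\{\|S_n\|\le(2k)^{1/\beta'}b_n\}^k+k\varrho(n).$$

It follows that $\mathrm{pr}\{R>(2k)^{1/\beta'}\}\le1-2^{-1/k}\le1/k$ for every $k$. Hence $0<ER^\beta<\infty$, and Proposition 3·1 gives

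$$\ell_\mu(a)^\beta=E(R^\beta\langle a,\Theta\rangle^\beta)/ER^\beta.$$

This has the form (2), and Proposition 2·1(iii) applies. □

## Appendix 3

### *Proof of Proposition* 4·1

A signed measure with the required transform is constructed first. It is then made positive by a radial convolution.

*Step* 1: *a radial density.* For $u\ge0$, let $v(u)$ be the infimum of the increasing affine functions that dominate $\log\{1+g(e^u)\}+u^{1/2}$ on $[0,\infty)$. Such functions exist with every positive slope. Thus $v$ is non-negative, non-decreasing and concave, hence subadditive, and $v(u)=o(u)$.

Put $\omega(u)=\exp\{3v(|u|)\}$, and let $\gamma$ be the probability density proportional to $1/\omega$. Then $1/\omega(s)\le\gamma(u-s)/\gamma(u)\le\omega(s)$. If $\kappa_0$ is the standard normal density and $c_0=\int\kappa_0/\omega$, it follows that

$$\kappa_0*\gamma\ge c_0\gamma,\qquad|\kappa*\gamma|\le\gamma\int|\kappa|\,\omega \tag{A3·1}$$

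for every integrable $\kappa$.

*Step* 2: *an angular identity.* For $a\in(0,\infty)^2$ and $0<\phi<\pi$, put

$$\ell_0(a)=\tfrac14(\sqrt{a_1}+\sqrt{a_2})^2,\qquad\zeta=\frac{\sqrt{a_2}-\sqrt{a_1}}{\sqrt{a_2}+\sqrt{a_1}},$$

$$\theta(\phi)=\tfrac12(1+\cos\phi,\,1-\cos\phi),\qquad x(\phi)=\theta(\phi)/\sin^2\phi.$$

Then

$$\langle a,\theta(\phi)\rangle=\ell_0(a)(1-2\zeta\cos\phi+\zeta^2). \tag{A3·2}$$

The Gegenbauer polynomials are defined by $(1-2\zeta\cos\phi+\zeta^2)^{-\lambda}=\sum_mC_m^\lambda(\cos\phi)\zeta^m$. For $\lambda>0$, they are orthogonal under the probability density proportional to $\sin^{2\lambda}\phi$, with squared norms $\lambda C_m^\lambda(1)/(m+\lambda)$ (Szegő, 1975, § 4.7). Put

$$D(\lambda)=\frac1\pi\int_0^\pi\sin^{2\lambda}\phi\,d\phi,\qquad G_m(\lambda,\phi)=(m+\lambda)\frac{C_m^\lambda(\cos\phi)}{C_m^\lambda(1)}\quad(m\ge1).$$

Orthogonality and analytic continuation give, for $\operatorname{Re}\lambda>0$,

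$$\begin{aligned}
\frac1\pi\int_0^\pi\langle a,x(\phi)\rangle^{-\lambda}\,d\phi&=D(\lambda)\ell_0(a)^{-\lambda},\\
\frac1\pi\int_0^\pi\langle a,x(\phi)\rangle^{-\lambda}G_m(\lambda,\phi)\,d\phi&=D(\lambda)\ell_0(a)^{-\lambda}\lambda\zeta^m.
\end{aligned} \tag{A3·3}$$

To bound $G_m$, write $p_k(\lambda)=\prod_{j=1}^{k-1}(1+\lambda/j)$, $r_0=1$, and $r_k(\lambda)=\lambda p_k(\lambda)/k$ for $k\ge1$. Factorising the generating function gives

$$C_m^\lambda(\cos\phi)=\sum_{k=0}^mr_k(\lambda)r_{m-k}(\lambda)e^{i(m-2k)\phi},\qquad C_m^\lambda(1)=r_m(2\lambda). \tag{A3·4}$$

In particular, $G_m$ is analytic for $\operatorname{Re}\lambda>-\frac12$, the singularity at zero being removable.

If $\lambda=s+iy$ with $|s|\le\frac12$, then

$$(1+s/j)^2\le|1+\lambda/j|^2\le(1+s/j)^2(1+4y^2/j^2).$$

The product formula for $\sinh$ therefore gives, with an absolute constant $C$,

$$C^{-1}k^{s}\le|p_k(\lambda)|\le Ck^{s}e^{\pi|y|}. \tag{A3·5}$$

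For $|s|\le\delta\le\frac15$, it follows that

$$|C_m^\lambda(\cos\phi)|\le C|\lambda|(1+|\lambda|)m^{2\delta-1}(1+\log m)e^{2\pi|y|},\qquad|C_m^\lambda(1)|\ge C^{-1}|\lambda|m^{-1-2\delta}.$$

Consequently,

$$|G_m(\lambda,\phi)|\le C_\delta m^{1+5\delta}e^{7|\operatorname{Im}\lambda|}\quad(|\operatorname{Re}\lambda|\le\delta). \tag{A3·6}$$

*Step* 3: *the perturbation.* Let $\eta(\zeta)=\sum_{m\ge1}\eta_m\zeta^m$, where $\eta_m\ge0$ and $\sum\eta_m<1$. Define polynomials $f_m$ and numbers $d_m$ by

$$\frac{e^{-\lambda\eta(\zeta)}-1}\lambda=\sum_{m\ge1}f_m(\lambda)\zeta^m,\qquad\sum_{k\ge1}\eta(\zeta)^k=\sum_{m\ge1}d_m\zeta^m.$$

Since $|\lambda|^{k-1}/k!\le e^{|\lambda|}$, one has $|f_m(\lambda)|\le e^{|\lambda|}d_m$. Put

$$\kappa_m(u,\phi)=\frac1{2\pi i}\int_{-i\infty}^{i\infty}e^{\lambda u+\lambda^2/2}f_m(\lambda)G_m(\lambda,\phi)\,d\lambda.$$

This function is real, by conjugate symmetry. By (A3·6) and the Gaussian factor, the contour may be moved to $\operatorname{Re}\lambda=\pm\delta$. Hence $|\kappa_m(u,\phi)|$ is at most $d_mm^{1+5\delta}e^{-\delta|u|}$ times a constant depending only on $\delta$. Fourier inversion then gives

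$$\int e^{-\lambda u}\kappa_m(u,\phi)\,du=e^{\lambda^2/2}f_m(\lambda)G_m(\lambda,\phi)\quad(|\operatorname{Re}\lambda|<\tfrac15). \tag{A3·7}$$

As $v(u)=o(u)$, there are constants $C_\delta'\ge4$, independent of $\eta$ and $m$, such that

$$\int\sup_\phi|\kappa_m(u,\phi)|\,\omega(u)\,du\le d_mw_m,\qquad w_m=\inf_{0<\delta\le1/5}C_\delta'm^{1+5\delta}.$$

The sequence $w_m$ is non-decreasing and satisfies $w_m\ge4m$, $w_m=m^{1+o(1)}$ and $w_{2m}\le4w_m$. Thus $w_{m+n}\le w_mw_n$, so the norm $\|\eta\|_w=\sum|\eta_m|w_m$ is submultiplicative.

Now fix $0<\varepsilon\le c_0/8$ and choose

$$\eta_m=\varepsilon/(j^2w_m)\quad(m=2^j,\ j\ge1),\qquad\eta_m=0\quad\text{otherwise}. \tag{A3·8}$$

Then $\|\eta\|_w<2\varepsilon\le\frac14$, and therefore

$$\sum_md_mw_m\le\sum_{k\ge1}\|\eta\|_w^k\le4\varepsilon\le c_0/2. \tag{A3·9}$$

*Step* 4: *a pseudo-isotropic vector.* Put $\kappa=\kappa_0+\sum_{m\ge1}\kappa_m$, a series that converges in $L_1$. Consider the image of the signed measure $\pi^{-1}\kappa(u,\phi)\,du\,d\phi$ under $(u,\phi)\mapsto e^ux(\phi)$. Its Laplace transform can be computed term by term from

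$$e^{-s}=\frac1{2\pi i}\int_{\operatorname{Re}\lambda=1/8}\Gamma(\lambda)s^{-\lambda}\,d\lambda.$$

The exponential bounds above justify Fubini's theorem for each term, and the bound on $f_m$ justifies summation under the integral in $\lambda$. By (A3·3) and (A3·7), the result is

$$\frac1{2\pi i}\int_{\operatorname{Re}\lambda=1/8}\Gamma(\lambda)e^{\lambda^2/2}D(\lambda)\ell_0(a)^{-\lambda}\Big\{1+\lambda\sum_mf_m(\lambda)\zeta^m\Big\}\,d\lambda.$$

The expression in braces equals $e^{-\lambda\eta(\zeta)}$. The transform therefore has the form $\psi_0\{\ell(a)\}$, where

$$\ell(a)=\ell_0(a)e^{\eta(\zeta)}$$

is homogeneous of degree one and $\ell(\mathbf 1)=1$.

Replace $\kappa$ by its convolution with $\gamma$ in the variable $u$. By (A3·1) and (A3·9), the new density lies between $c_0\gamma(u)/2$ and a constant multiple of $\gamma(u)$. By (A3·7) at $\lambda=0$, its integral over $u$ is $1-\sum m\eta_m\cos m\phi$. It thus defines a probability law whose angular density has the form (4).

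Let $W$ have this law. Its Laplace transform is $\psi\{\ell(a)\}$, with $\psi(s)=\int\psi_0(se^u)\gamma(u)\,du$. Hence $W$ is pseudo-isotropic with standard $\ell$.

*Step* 5: *its direction is not stable.* Otherwise, Proposition 2·1 and (A3·2) would give $\beta\in(0,1)$ and a probability law $\sigma$ on $[0,\pi]$ such that

$$e^{\beta\eta(\zeta)}=\int(1-2\zeta\cos\phi+\zeta^2)^\beta\,\sigma(d\phi)\quad(|\zeta|<1).$$

Since $r_k(-\beta)=O(k^{-1-\beta})$, formula (A3·4) shows that the coefficient of $\zeta^m$ on the right is $O(m^{-1-\beta})$. The coefficients of $\eta$ are non-negative, so the coefficient on the left is at least $\beta\eta_m$. By (A3·8), this is $m^{-1-o(1)}$ along $m=2^j$, a contradiction.

*Step* 6: *a field on $[0,1]$.* This step uses a mixture of the kind considered by Fougères, Nolan & Rootzén (2009), and an argument that goes back to Kimberling (1974).

For $i\ge1$, let $\tau_{1i}$ be the tent function of height 1 on $[4^{-i}/2,4^{-i}]$, and put $\tau_{2i}(z)=\tau_{1i}(1-z)$. Write $W=(W^{(1)},W^{(2)})$. With independent unit Fréchet variables $F_{ki}$, independent of $W$, define

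$$W^*=\sum_{k=1}^2\sum_{i\ge1}W^{(k)}2^{-i}F_{ki}\tau_{ki}.$$

The supports are disjoint and the coefficients tend to zero almost surely, so $W^*$ is continuous. Put $s_k(a)=\sum_i2^{-i}\sup(a\tau_{ki})$. Then

$$\mathrm{pr}(\langle a,W^*\rangle\le1)=E\exp\{-W^{(1)}s_1(a)-W^{(2)}s_2(a)\}=\psi[\ell\{s_1(a),s_2(a)\}].$$

Thus $W^*$ is pseudo-isotropic for maxima.

Suppose that an $\alpha$-stable field $Y$ had the same direction law. By Proposition 2·1, its transform would be $\Psi\{s_1(a),s_2(a)\}$, where $\Psi=\exp(-c\ell^\alpha)$. Given $s_1,s_2>0$, take $a$ equal to $s_1$ on $[0,\frac14]$ and to $s_2$ on $[\frac34,1]$. For finitely many distinct pairs $(k_j,i_j)$ and numbers $h_j>0$, put $a_j=a+2^{i_j}h_j\tau_{k_ji_j}$. Expanding

$$E\Big[\chi(\langle a,Y\rangle)\prod_j\{1-\chi(\langle a_j,Y\rangle)\}\Big]\ge0$$

shows that the alternating difference of $\Psi$ at $(s_1,s_2)$, with increments $h_j$ in coordinates $k_j$, is non-negative. Hence $\Psi$ is completely monotone on $(0,\infty)^2$.

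Such a function is the Laplace transform of a positive measure on $[0,\infty)^2$ (Bochner, 1955, Ch. 4). In view of its form, $\Psi$ is then the transform of a stable vector with standard $\ell$. This contradicts Step 5.

*Step* 7: *the tail.* Let $V$ be $\log\|W\|$ or $\log\|W^*\|$. In the first case $V=u-2\log\sin\phi$, where the density of $(u,\phi)$ is bounded by a multiple of $\gamma(u)$. In the second, $\|W^*\|$ has the law of $\|W\|F_{11}$. Since $v$ is subadditive, $v(u)=o(u)$ and $v(u)\ge u^{1/2}$, one has $E\exp\{2v(|V|)\}<\infty$ in both cases.

For $u_j>u_{j-1}+M$, Markov's inequality gives

$$\mathrm{pr}(V>u_j-u_{j-1}-M)\le C\exp\{2v(u_{j-1}+M)-2v(u_j)\}.$$

Condition (A2·1) therefore holds with $\pi_j=\exp\{-3v(u_j)/2\}$, provided that $u_j$ grows fast enough. The corresponding $V'$ satisfies $E\exp v(V')<\infty$.

Let $X_1$ be $e^{V'}W$ or $e^{V'}W^*$. The tail of its norm is not slowly varying, and

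$$Eg(\|X_1\|)\le E\exp v(|V|)\;E\exp v(V')<\infty.$$

This proves (i). Statements (ii) and (iii) follow from Proposition 2·1(ii) and Steps 5 and 6. □

### *Proof of Proposition* 4·2

Keep Step 1, with $g=0$. Write $a=|a|(\cos\vartheta,\sin\vartheta)$ and $x(\phi)=(\cos\phi,\sin\phi)$, with $\phi$ uniform on $(0,2\pi)$. For $\operatorname{Re}\lambda<1$, the classical Fourier expansion of a power of the cosine gives

$$\frac1{2\pi}\int_0^{2\pi}|\langle a,x(\phi)\rangle|^{-\lambda}\cos2m\phi\,d\phi=\tilde D(\lambda)|a|^{-\lambda}(-1)^m\frac{(\lambda/2)_m}{(1-\lambda/2)_m}\cos2m\vartheta. \tag{A3·10}$$

Here $\tilde D(\lambda)$ is the mean of $|\cos\phi|^{-\lambda}$ and $(\cdot)_m$ is the rising factorial. Thus (A3·3) holds with $|\langle a,x\rangle|$, $|a|$, $\tilde D$ and $\cos2m\vartheta$ in place of $\langle a,x\rangle$, $\ell_0(a)$, $D$ and $\zeta^m$, on taking

$$G_0=\lambda,\qquad G_m=(-1)^m\,2m\,\frac{p_{m+1}(-\lambda/2)}{p_m(\lambda/2)}\cos2m\phi\quad(m\ge1).$$

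By (A3·5), these functions satisfy (A3·6), with $m$ read as $\max(m,1)$.

Carry out Step 3 with the cosine series $\eta(\vartheta)=\sum\eta_m\cos2m\vartheta$. The expansions that define $f_m$ and $d_m$ now include a constant term. It is given weight $w_0=w_1$, and it contributes one further correction to the normal density. A product of two cosines is the average of the cosines at the sum and difference frequencies. Since $w_m$ is non-decreasing, the weighted norm remains submultiplicative, and powers of $\eta$ still have non-negative coefficients. Hence (A3·8) again implies (A3·9).

Step 4 now gives a random vector $W$ for which $E\exp(-|\langle a,W\rangle|)$ is a function of $N(a)=|a|e^{\eta(\vartheta)}$ alone. The law of $|\langle a,W\rangle|/N(a)$ therefore does not depend on $a\ne0$. The density of $(u,\phi)$ has period $\pi$ in $\phi$, so $W$ is symmetric. Thus $W$ is a version with standard $N$.

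If (5) held, (A3·10) with $\lambda=-p$ would make the cosine coefficients of $e^{p\eta}$ of order $O(m^{-1-p})$. They are at least $p\eta_m$, which contradicts (A3·8). □

## Appendix 4

### *Proof of Proposition* 5·1

Let $\ell=\ell_\mu$, where $\mu$ is the law of $\Theta$. Take $h$ as in Appendix 2, and put

$$\Phi_t(a)=\{1-E\exp(-t\langle a,X_1\rangle)\}/h(t).$$

These functions extend holomorphically to $\operatorname{Re}a\in\mathcal A$. They are locally bounded there, uniformly in $t$, because $|1-e^{-z}|\le\min(2,|z|)$ for $\operatorname{Re}z\ge0$.

Let $t_j\to0$ and $n_j=\lceil1/h(t_j)\rceil$. Along a subsequence, $(t_j\|S_{n_j}\|,\Theta_{n_j})$ converges in $[0,\infty]\times\mathbb S$. Since $L_{n_j}(t_ja)=\exp\{-\Phi_{t_j}(a)\}+o(1)$, Proposition 3·1 gives

$$\Phi_{t_j}(a)\to\Lambda\{\log\ell(a)\},\qquad\Lambda(u)=-\log E\exp(-e^uR).$$

The function $\Lambda$ is smooth, non-negative and non-decreasing, with $\Lambda(0)=1$. By Vitali's theorem, all derivatives in $a$ converge too.

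The quadratic form $Q(x)=(\mathrm{tr}\,x)^2-\mathrm{tr}(x^2)$ is non-negative on $K$, and vanishes there exactly on the matrices of rank at most one. Let $Q(\partial)$ be the differential operator for which $Q(\partial)e^{-\langle a,x\rangle}=Q(x)e^{-\langle a,x\rangle}$. Since $Q(X_1)=0$, one has $Q(\partial)\Phi_t=0$, and the limit satisfies the same equation.

At $a=s\mathbf 1$, the definition of $\ell_\mu$ gives

$$\nabla\log\ell=E\Theta/s,\qquad Q(\partial)\log\ell=-EQ(\Theta)/s^2.$$

The chain rule therefore yields $Q(E\Theta)\Lambda''=EQ(\Theta)\Lambda'$. Both coefficients are positive because $\Theta$ is not almost surely of rank one. Hence $\Lambda''=\alpha\Lambda'$ with $\alpha>0$ as in the statement, and

$$\Phi_{t_j}(a)\to c+(1-c)\ell(a)^\alpha \tag{A4·1}$$

for some $c\in[0,1]$, which may depend on the subsequence.

It remains to show that $c=0$. Define $c(t)$ by

$$h(t/2)/h(t)=c(t)+\{1-c(t)\}2^{-\alpha}.$$

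Along any sequence for which (A4·1) holds,

$$c(t_j)\to c,\qquad c(t_j/2)\to f(c)=\frac{c}{c+(1-c)2^{-\alpha}}.$$

The function $f$ is increasing, and $f(c)>c$ on $(0,1)$. By a subsequence argument, for each $c_1\in(0,1)$ and all sufficiently small $t$, the inequality $c(t)\ge c_1$ implies $c(t/2)\ge c_1$.

If $\limsup_{t\to0}c(t)>0$, there is thus $t_*$ with $c_*=\liminf_jc(2^{-j}t_*)>0$. Applying (A4·1) to the predecessors of a subsequence attaining this lower limit gives $c_*\ge f(c_*)$, so $c_*=1$. Hence $h(2^{-j-1}t_*)/h(2^{-j}t_*)\to1$. By monotonicity $h$ is slowly varying, and so is the tail of $\|X_1\|$. Darling's theorem then gives $\max_{i\le n}\|X_i\|/\|S_n\|\to1$ in probability. This makes $\Theta$ almost surely of rank one, contrary to the hypothesis.

Therefore $c(t)\to0$, and $\Phi_t\to\ell^\alpha$ as $t\to0$. If $nh(1/b_n)=1$, the Laplace transform of $S_n/b_n$ tends to $\exp(-\ell^\alpha)$, which is that of an $\alpha$-stable matrix. Concavity of $h$ gives $\alpha\le1$, and $\alpha=1$ would make the limit, and hence $\Theta$, constant. Thus $0<\alpha<1$. Since $h$ is regularly varying at zero with index $\alpha$, Karamata's theorem shows that $\|X_1\|=|\xi_1|^2$ has a regularly varying tail with index $-\alpha$. □
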